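# Global Optimality of the Randomized Block Coordinate DC Algorithm on Planted Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized block coordinate DC algorithm (BDCA) is known to approach critical points. We give conditions under which, from a random start, it finds global minimizers of nonconvex box-constrained quadratic programs with a planted sign vector. With a small ridge term, no concave penalty and a start near the origin, it succeeds down to the information-theoretic thresholds of Gaussian synchronization and of planted bisection at logarithmic degree. With a negative $\ell_1$ penalty and no ridge, it succeeds under Gaussian noise at signal-to-noise ratios $\log n\log\log n\ll\theta\le n^{1/4}$. In both cases, a bounded number of passes gives correlation $0.99$ with probability $0.99$. For Gaussian noise and $2\le\theta\le n^{1/4}$, every method based on matrix-vector products needs $\Omega(\log n/\log\theta)$ passes. For $\theta$ between a large constant and $O(\sqrt{\log n})$, the $O(n\log n/\theta^2)$ updates of the ridge variant are optimal among all algorithms that take adaptive linear measurements of the Gaussian instance.

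## 1 Introduction

A difference of convex (DC) program has the form
$$\min_{x\in\mathcal M}\ \phi(x):=f(x)+g(x)-h(x).$$
The DC algorithm (DCA) replaces $h$ by an affine minorant and minimizes the resulting surrogate. Maskan, Halvachi, Sra and Yurtsever [1] introduced BDCA, which minimizes the surrogate over one of $n$ blocks, chosen at random. For smooth $f$ and separable $g$ and $\mathcal M$, they proved an $O(n/k)$ bound on a stationarity gap after $k$ updates. Counted in *passes* of $n$ updates, this is the rate of DCA. It gives no reason to prefer either method, and it does not say which critical point is found.

Their experiments suggest that more is true. They apply BDCA to
$$\min_{x\in[-1,1]^n}\ x^\top Qx-\lambda\|x\|_1, \tag{1}$$
where $-Q$ is the adjacency matrix of a Gset graph. On the fifteen unweighted random graphs G1–G5, G22–G26 and G43–G47, the value reported for BDCA equals $-2\cdot\#\text{edges}-\lambda n$, which is the global minimum. DCA misses it on two of them.

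These matrices are rank one plus noise. We study (1) for matrices of that form, with a hidden sign vector and couplings of both signs. Let $\theta$ denote the signal-to-noise ratio. Our contributions are as follows.

- **Global optimality at the information-theoretic threshold.** Take $\lambda=0$, a suitable positive diagonal in $Q$ and a small random start. Under deterministic bounds on the noise and on the leading eigenvector, BDCA reaches correlation $0.99$ in $O(1+\log n/\theta^2)$ passes with probability $0.99$. Under a further margin condition, it stops at a global minimizer (Theorem 2). This attains the exact recovery thresholds of two standard models (Corollary 4).
- **Global optimality with the nonsmooth concave term.** With zero diagonal and any fixed $\lambda\ge0$, BDCA is a greedy bit-flipping method. Under Gaussian noise, it finds a global minimizer from a random vertex with high probability if $\log n\log\log n\ll\theta\le n^{1/4}$ (Theorem 3).
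- **A provable advantage of coordinate updates.** Under Gaussian noise with $2\le\theta\le n^{1/4}$, every algorithm needs $\Omega(n\log n/\theta^2)$ linear measurements, and every full-gradient method needs $\Omega(\log n/\log\theta)$ passes (Theorem 6). Just above the recovery threshold, the comparison is $O(1)$ passes for BDCA against $\Omega(\log n/\log\log n)$.

## 2 Related Work

### 2.1 Related Work on Block DC Methods

Deng and Lan [2], Yuan [3] and Fatemi et al. [4] analyze coordinate and block methods for DC problems. Their guarantees concern stationarity or coordinate-wise optimality, rather than global optimality.

### 2.2 Related Work on Planted Problems

Spectral methods attain the exact recovery thresholds considered here [5]. Wang, Zhou and So [6] attain the bisection threshold with a two-stage power method in $O(n\log^2n/\log\log n)$ operations. McRae et al. [7] show that low-rank liftings have benign landscapes near these thresholds. We use neither a lifting nor a separate initialization algorithm.

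The closest results on local search concern Bernoulli models. Condon and Karp [8] amplify a small initial bias by adding vertices successively. Carson and Impagliazzo [9] analyze a tailored hill-climbing procedure at polylogarithmic $\theta$, and the generic random-order procedure at $\theta\ge n^{1/4+\varepsilon}$ in our normalization. Gheissari, Newman and Stein [10] treat dense random graphs, using a time interval so short that repeated visits to a coordinate are negligible. At polylogarithmic $\theta$, repeated visits far outnumber the initial bias. Controlling them is the main step in Theorem 3.

For Gaussian noise, Liu et al. [11] obtain constant correlation for dynamics at positive temperature. Dandi et al. [12] characterize a version of sequential spin dynamics with macroscopic blocks. Like them, we use Gaussian conditioning [13], but with a nearly linear number of measurements.

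### 2.3 Other Work on Eigenvector Computation

The first stage of Theorem 2 follows the second-moment approach to Oja's method [14]. It also uses the known fact that a small initialization imitates a spectral method [15]. Lower bounds of the type in Theorem 6(b) are due to Simchowitz, El Alaoui and Recht [16], and to Kacham and Woodruff [17] for rounds of linear measurements. We borrow their change-of-measure strategy. To our knowledge, the fully adaptive bound in Theorem 6(a) is new.

## 3 Block Coordinate DCA on Planted Programs

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\operatorname{clip}$ for coordinatewise projection onto $[-1,1]$. The positive constants $c,C$ may change between lines and are not optimized. "Whp" means with probability $1-o(1)$ as $n\to\infty$.

**Definition 1.** A symmetric matrix $A$ with zero diagonal is *planted*, with signal $\theta$ and noise level $\sigma>0$, if
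$$A=\frac\theta n zz^\top+E,\qquad z\in\{\pm1\}^n,\qquad \|E\|\le\sigma .$$
In the *Gaussian model*, $A=Z+W$, where $Z=\frac\theta n(zz^\top-I)$ and $W$ is symmetric with zero diagonal and independent $N(0,1/n)$ entries above it.

For $\theta\le n^{1/4}$, the standard norm bound for Wigner matrices and a Gaussian tail bound show that, whp, the Gaussian model has
$$\|E\|\le3,\qquad \min_i z_i(Az)_i\ge\theta-1-\sqrt{2\log n}. \tag{2}$$

We take $Q=\rho I-A$ in (1), with $\rho,\lambda\ge0$, so that
$$\phi(x)=\rho\|x\|^2-x^\top Ax-\lambda\|x\|_1 .$$
As in [1], we keep the quadratic in the subproblem and linearize $h=\lambda\|\cdot\|_1$.

> **Algorithm 1 (BDCA).** Start from $x^0\in[-1,1]^n$. For $k=1,2,\dots$, draw $i_k$ uniformly from $\{1,\dots,n\}$, independently of the past. Obtain $x^k$ from $x^{k-1}$ by replacing coordinate $i_k$ with a minimizer over $t\in[-1,1]$ of
> $$\rho t^2-\big(2(Ax^{k-1})_{i_k}+\lambda\operatorname{sign}(x^{k-1}_{i_k})\big)t .$$

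We measure progress by $M(x)=\langle z,x\rangle$ and $\eta(x)=\theta M(x)/n$, and write $M_k,\eta_k$ for their values at $x^k$. The *correlation* is $|M(x)|/n$.

### 3.1 Global Guarantees for BDCA

We first show that a correlation of order $\sigma/\theta$ is enough to finish.

**Lemma 1.** *Let $A$ be planted, put $\gamma=\rho+\lambda/2+3\sigma$, and assume $40\gamma\le\theta\le\gamma\sqrt n$. Suppose $\eta(x^0)\ge2\gamma$.*

*(i) Whp, $M_k\ge0.99n$ for all $1700n\le k\le n^2$.*

*(ii) If $z_i(Az)_i\ge3\gamma$ for all $i$, then $\pm z$ are the only global minimizers, and whp $x^k=z$ for all $k\ge8n\log n$.*

*Proof.* Let $D=n-M=\|x-z\|_1$ and $B=\{i:z_i(Ax)_i\le\rho+\lambda/2\}$. For $i\notin B$, both the subproblem and the restriction of $\phi$ to coordinate $i$ have the unique minimizer $z_i$. Hence one update gives
$$\mathbb E[D^+\mid x]\le D-(D-2|B|)/n. \tag{3}$$

Suppose $\eta\ge\gamma$. Since $z_i(Ax)_i=\eta+z_i(Ex)_i$, we have $|B|\le\sigma^2n/(\eta-\rho-\lambda/2)^2$. This is at most $n/9$, and it is at most $\gamma^2n/\theta^2$ when $D\le n/2$. Therefore
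$$|B|\le D/4\qquad\text{if }\ \eta\ge\gamma\ \text{ and }\ D\ge4\gamma^2n/\theta^2. \tag{4}$$

(i) By (3) and (4), $M$ has drift at least $1/800$ in the strip $\gamma n/\theta\le M\le399n/400$. By Azuma's inequality, whp its martingale part is at least $-\ell/1600-\log^2n$ over every interval of every length $\ell$ in $[0,n^2]$. Any $\ell$ consecutive steps in the strip then increase $M$ by at least $\ell/1600-\log^2n$. Since $\gamma n/\theta\ge\sqrt n$, the process never leaves through the bottom. It is above the top within $1700n$ steps, and afterwards stays above $0.99n$.

(ii) If $D<4\gamma^2n/\theta^2$, then $\theta D/n\le\gamma/10$. The identity
$$z_i(Ax)_i=z_i(Az)_i-\theta D/n+z_i(E(x-z))_i$$
shows that $i\in B$ forces $|(E(x-z))_i|\ge\gamma\ge3\sigma$. As $\|x-z\|^2\le2D$, we get $|B|\le2D/9$. So $|B|\le D/4$ holds throughout $\{\eta\ge\gamma\}$.

By (3), $D$ contracts in expectation by the factor $1-1/(2n)$ until the process leaves this set. By the proof of (i), whp it does not leave. Thus $D<1$ whp after $6n\log n$ steps. From then on $B$ is empty, and whp every coordinate is selected in the next $2n\log n$ steps.

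Finally, let $x$ be a global minimizer. From $\phi(x)\le\phi(z)$ we get $\theta(M/n)^2\ge\theta-2\sigma-\rho$, so $M\ge n/2$ after a possible change of sign. Optimality gives $x_i=z_i$ outside $B$. Hence $D\le2|B|\le D/2$, and $x=z$. ∎

A random start has correlation of order $n^{-1/2}$. Our first main result takes it from there to the level required by Lemma 1. Dividing $A,\rho,\lambda$ by $\sigma$ does not change the iterates, so we set $\sigma=1$.

**Theorem 2.** *There are absolute constants $C,\omega_0$ with the following property. Let $A$ be planted with $\sigma=1$ and $\theta\le n^{1/4}$, and suppose that its leading unit eigenvector satisfies $\|v\|_\infty\le1/(\theta\log n)$. Run BDCA with*
$$\lambda=0,\qquad \rho=\omega/\theta\quad(\omega_0\le\omega\le\theta),\qquad x^0=\operatorname{clip}(n^{-2}\xi),\quad \xi\sim N(0,I).$$
*With probability at least $1-C\omega^{-1/8}-o(1)$:*

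*(i) $|M_k|\ge0.99n$ for all $Cn(1+\omega\log n/\theta^2)\le k\le n^2$;*

*(ii) if also $\min_i z_i(Az)_i\ge12$, then $x^k\in\{z,-z\}$ is a global minimizer for all $k\ge Cn\log n$.*

*Proof.* Put $\beta=1/\rho\ge1$ and $r=\beta\theta=\theta^2/\omega$. Then $\beta^2=r/\omega$ and $r\le\sqrt n$. Step $k$ writes the value $y_k=\operatorname{clip}(\beta(Ax^{k-1})_{i_k})$.

**Stage 1: alignment near the origin.** Consider first the process without clipping, and let $\varepsilon=n^{-2}$. The leading eigenvalue $\theta_1$ of $A$ lies in $[\theta-1,\theta+1]$, and the others lie in $[-1,1]$. Set
$$r_1=\beta\theta_1-1\in[0.9r,1.1r],\qquad q=1+r_1/n,\qquad a_k=\langle v,x^k\rangle .$$
With $\Delta=(\beta A-I)x$, the next iterate has conditional mean $x+\Delta/n$ and conditional covariance at most $\operatorname{diag}(\Delta_i^2)/n$. In particular, $a_k/q^k$ is a martingale.

We claim that $\mathbb E\,x^k(x^k)^\top\preceq\varepsilon^2q^{2k}\big(P_kvv^\top+R_k(I-vv^\top)\big)$, where $P_0=R_0=1$ and
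$$P_{k+1}=P_k+\frac rn\Big(\frac{2P_k}{\omega\log^2n}+\frac{4R_k}{\omega}\Big),\qquad R_{k+1}=\Big(1-\frac rn\Big)R_k+\frac rn\,\frac{2P_k}{\omega\log^2n}.$$
Indeed, $\beta A-I$ has norm at most $2\beta$ on $v^\perp$. The bound at time $k$ thus gives
$$\mathbb E\Delta_i^2\le\varepsilon^2q^{2k}\big(r_1^2v_i^2P_k+4\beta^2R_k\big),\qquad r_1^2v_i^2\le\frac{2r}{\omega\log^2n}.$$
The mean map multiplies $v$ by $q$ and has norm at most $1+\beta/n$ on $v^\perp$. The claim at time $k+1$ follows because $(1+\beta/n)^2+4\beta^2/n\le q^2(1-r/n)$.

Let $k\le3n\log n/r$, and suppose $P_l\le2$ for $l<k$. Summing the second recursion gives $(r/n)\sum_{l<k}R_l\le2$. The first then gives $P_k\le1+20/\omega\le2$. By induction this holds on the whole range, and so
$$\mathbb E(a_k/q^k-a_0)^2\le20\varepsilon^2/\omega .$$

Let $k_1$ be the first integer with $\theta\varepsilon q^{k_1}\ge\omega^{1/4}$. It is at most $3n\log n/r$. Since $a_0/\varepsilon$ is standard normal, Chebyshev's inequality gives $\theta|a_{k_1}|\ge\omega^{1/8}$ with probability at least $1-C\omega^{-1/8}$.

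To rule out clipping, let $U_k=\|x^0\|^2+\sum_{l\le k}y_l^2$, which dominates $\|x^l\|^2$ for all $l\le k$. Then
$$\mathbb EU_{k+1}\le(1+\beta^2/n)\,\mathbb EU_k+2r^2\,\mathbb Ea_k^2/n .$$
We have $1+\beta^2/n\le q$ and $(1+\beta^2/n)^{k_1}\le n$. Hence
$$\mathbb EU_{k_1}\le n^{-2}+5r\varepsilon^2q^{2k_1}\le n^{-2}+10/\sqrt\omega .$$
When $U_{k_1}\le1$, the unclipped process coincides with BDCA up to time $k_1$.

Define $H=n\eta^2=\theta^2M^2/n$. From $\theta_1a_k=\langle v,Ax^k\rangle$ we get $\theta_1|a_k|\le\sqrt{H_k}+\|x^k\|$. Thus, with probability at least $1-C\omega^{-1/8}-o(1)$,
$$\|x^{k_1}\|\le1,\qquad H_{k_1}\ge\omega^{1/4}/9\ge1000,\qquad |M_{k_1}|\ge n^{1/4}.$$

**Stage 2: growth with clipping.** Restart the clock at $k_1$, and choose the sign of $z$ so that $M_0>0$. Stop at the first violation of
$$0<\eta<8,\qquad \|x\|^2\le H/100. \tag{5}$$

Let $s=\min(\beta\eta,1)$ and $e_i=z_i(Ex)_i$. Under (5), the average of $e_i^2$ is at most $\eta^2/100$. If $\beta\eta\le1$, the average of $\operatorname{clip}(\beta(\eta+e_i))$ is therefore at least $0.9s$. If $\beta\eta>1$, at most $4\%$ of the indices have $e_i<-\eta/2$, so this average is at least $0.44$. Also $M/n\le0.04s$ and $\|x\|^2/n\le s^2$. Conditionally on the past, we obtain
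$$\mathbb E[M^+-M]\ge0.4s,\qquad \mathbb Ey^2\le2s^2,\qquad \mathbb E(M^+-M)^2\le6s .$$
Since $e^t\le1+t+t^2$ for $|t|\le1$, the stopped processes
$$\exp\Big(-\tfrac1{40}\big(M_k-\tfrac15\textstyle\sum_{l<k}s_l\big)\Big)\quad\text{and}\quad\exp\Big(\textstyle\sum_{l\le k}y_l^2-4\sum_{l<k}s_l^2\Big)$$
are supermartingales. Apply the maximal inequality, with a union bound over starting times for the first process. Except with probability $O(1/n)+e^{-H_0/1000}$, for all $j\le k\le n^2$ up to and including the stopping time,
$$M_k-M_j\ge\frac15\sum_{j\le l<k}s_l-120\log n,\qquad \|x^k\|^2\le1+\frac{H_0}{1000}+4\sum_{l<k}s_l^2. \tag{6}$$

The first inequality gives $M_k\ge0.9M_0$, $\sum_{l<k}s_l\le5M_k$, and $M_l\le2M_k$ for $l\le k$. Consequently,
$$\sum_{l<k}s_l^2\le\frac{2rM_k}{n}\cdot5M_k=\frac{10H_k}{\omega}.$$
The second inequality now gives $\|x^k\|^2\le H_k/400+40H_k/\omega\le H_k/100$. So (5) can fail only through $\eta\ge8$.

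By (6), $G_k=M_0/2+\frac15\sum_{l<k}s_l$ is at most $M_k$. Hence $G_{k+1}\ge G_k+\frac15\min(rG_k/n,1)$, and $\eta$ reaches $8$ within $Cn\log n/r+40n/\theta$ steps. Lemma 1, with $3\le\gamma\le4$, completes the proof. ∎

**Remark.** Each written coordinate strengthens the signal seen by the next one. During the growth stages, the signal therefore increases at exponential rate $\theta/\rho$ per pass, and the noise at rate $O(1/\rho^2)$. For $\rho=\omega_0/\theta$, their ratio improves by $e^{\Omega(\theta^2)}$ per pass. One simultaneous update of all coordinates improves it by only about $\theta$.

#### 3.1.1 Guarantees with a Non-differentiable Concave Term

The experiment in [1] has $\rho=0$. From a vertex, BDCA then flips $x_i$ when $x_i(Ax)_i<-\lambda/2$. This rule is discontinuous and has no linear regime, so it needs a different argument.

**Theorem 3.** *Fix $\lambda\ge0$ and let $\rho=0$. Consider the Gaussian model with*
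$$\theta/(\log n\log\log n)\to\infty,\qquad \theta\le n^{1/4},$$
*and start BDCA from an independent uniform vertex. There is an absolute constant $C$ such that, whp, $|M_k|\ge0.99n$ for all $k\ge Cn$, and $x^k\in\{z,-z\}$ is a global minimizer for all $k\ge Cn\log n$.*

The proof uses Lemma 5 below and is given in Appendix A. The choice $\lambda=\|Q\|_F/\sqrt n$ in [1] concentrates at $1$ in this model, and the theorem covers the deterministic value $\lambda=1$.

**Remark.** Stationarity alone cannot explain Theorem 3. Let $\lambda>0$, and let $\bar x$ maximize $x^\top Wx$ over the vertices. Then $\bar x_i(W\bar x)_i\ge0$ for all $i$, and sign symmetry gives $\eta(\bar x)=o(1)$ whp. So $\bar x$ is a fixed point of BDCA. Its objective value is $-O(n)$, whereas the minimum is $-(1+o(1))\theta n$.

## 4 Synchronization and Planted Bisection

In the planted bisection model, $z$ is balanced. Pairs are joined independently with probability $c_{\rm in}\log n/n$ when their signs agree, and $c_{\rm out}\log n/n$ otherwise. Here $c_{\rm in}>c_{\rm out}>0$ are constants. We obtain $A$ by subtracting the average of these two probabilities from each off-diagonal entry of the adjacency matrix.

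**Corollary 4.** *Consider either the Gaussian model with $\sqrt{2\log n}+40\le\theta\le n^{1/4}$, or planted bisection with $\sqrt{c_{\rm in}}-\sqrt{c_{\rm out}}>\sqrt2$. Rescale $A$ to noise level one and run BDCA as in Theorem 2. With probability at least $1-C\omega^{-1/8}-o(1)$, it reaches correlation $0.99$ in $O(\omega)$ passes and a global minimizer $\pm z$ in $O(n\log n)$ updates.*

*Proof.* We check that the hypotheses of Theorem 2 hold whp.

In the Gaussian model, (2) gives the norm and margin conditions for $A/3$. Adding a diagonal matrix of norm $O(\sqrt{\log n/n})$ turns $A$ into $\frac\theta nzz^\top$ plus a GOE matrix. The law of that matrix is invariant under rotations fixing $z$, so its leading eigenvector has entries $O(\sqrt{\log n/n})$. The Davis–Kahan theorem transfers this bound to $v$.

For bisection, the signal is $(c_{\rm in}-c_{\rm out})\log n/2$, and $\|A-\mathbb EA\|=O(\sqrt{\log n})$ whp [18, Theorem 5.2]. After rescaling, $\theta\asymp\sqrt{\log n}$.

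Let $X_i$ be the number of neighbors of $i$ on its own side minus the number on the other side. Before rescaling, $z_i(Az)_i\ge X_i$. Chernoff's bound with parameter $t=\frac12\log(c_{\rm in}/c_{\rm out})$ gives
$$\mathbb P(X_i\le\delta\log n)\le n^{t\delta-(\sqrt{c_{\rm in}}-\sqrt{c_{\rm out}})^2/2+o(1)}.$$
For small $\delta>0$ this is $o(1/n)$, which proves the margin condition.

Finally, $\theta_1v=\alpha z+Ev$ with $|\alpha|\le\theta/\sqrt n$, and hence
$$v=\alpha\sum_{j=0}^3\theta_1^{-j-1}E^jz+\theta_1^{-4}E^4v .$$
All degrees are $O(\log n)$ whp, so the rows of the rescaled $E$ have $\ell_1$ norm $O(\theta)$. Thus $\|v\|_\infty=O(n^{-1/2}+\theta^{-4})$, which suffices. ∎

**Remark.** No estimator recovers $\pm z$ whp when $\theta\le(1-\varepsilon)\sqrt{2\log n}$, or when $\sqrt{c_{\rm in}}-\sqrt{c_{\rm out}}<\sqrt2$; see [5, 19]. Letting $\omega\to\infty$ arbitrarily slowly, BDCA therefore attains both thresholds with probability $1-o(1)$.

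## 5 Lower Bounds

Consider the Gaussian model with $z$ uniform. Let $\mathbb S$ be the space of symmetric matrices with zero diagonal, with inner product $\langle S,S'\rangle=\sum_{i<j}S_{ij}S'_{ij}$ and norm $|\cdot|$. We write $\Pi_V$ for orthogonal projection onto a subspace $V$.

A *linear measurement* returns $\langle A,S\rangle$ for a chosen $S\in\mathbb S$. One BDCA update takes one measurement. One matrix-vector product takes $n$ measurements chosen simultaneously. For an adaptive randomized algorithm, let $V_k$ be the span of its first $k$ measurement matrices, and define
$$u_k=5\log n+n\,|\Pi_{V_k}Z|^2 .$$
The next lemma shows that $u_k$ bounds what the algorithm has learned about $z$.

**Lemma 5.** *Suppose that $b\in\mathbb R^n$ and a subspace $F\subseteq\mathbb S$ of dimension at most $p$ are determined by the internal randomness and the first $k$ answers. With probability $1-O(n^{-5})$,*
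$$\langle z,b\rangle^2\le Cu_k\|b\|^2,\qquad n|\Pi_FZ|^2\le C\frac{\theta^2}n\big(pu_k+u_k^2\big). \tag{7}$$

*Proof.* We use Talagrand's inequality for Rademacher chaos, in the form of [20, Theorem 17]. If $Y=\sup_S z^\top Sz$ over a compact family in $\mathbb S$, then
$$\mathbb P(Y\ge\mathbb EY+t)\le\exp\Big(-\frac{ct^2}{\mathbb E\sup_S\|Sz\|^2+t\sup_S\|S\|}\Big).$$
For the unit ball of a fixed $F$, we have $Y=2|\Pi_F(zz^\top-I)|$ and $\sup_S\|S\|\le\sqrt2$. Expanding in an orthonormal basis gives $\mathbb EY\le2\sqrt p$ and $\mathbb E\sup_S\|Sz\|^2\le2p$.

Let $\mathbb P_0$ be the law under which $A=W$. Under $\mathbb P_0$, the vector $z$ is independent of $b$ and $F$. For an integer $u\ge1$, let $\mathcal E_u$ be the event that (7) fails with $u$ in place of $u_k$. Hoeffding's and Talagrand's inequalities give $\mathbb P_0(\mathcal E_u)\le e^{-3u}$ for large $C$.

Orthonormalize the measurements as they are made. The likelihood ratio of the first $k$ answers, given $z$, is then
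$$\Lambda=\exp\big(n\langle\Pi_{V_k}Z,A\rangle-I_k/2\big),\qquad I_k=n|\Pi_{V_k}Z|^2 .$$
The variable $\Lambda^2e^{-I_k}$ is the corresponding ratio for the signal $2Z$, so it has $\mathbb P_0$-mean one. By Cauchy–Schwarz,
$$\mathbb P(\mathcal E_u,\ I_k\le u)\le(e^u\,e^{-3u})^{1/2}=e^{-u}.$$
Sum over integers $u\ge5\log n$, take $u=\lceil u_k\rceil\le2u_k$, and enlarge $C$. ∎

**Theorem 6.** *There is $c>0$ with the following property in the Gaussian model with uniform $z$ and $2\le\theta\le n^{1/4}$. Suppose that a randomized algorithm outputs $\hat x\in[-1,1]^n$ after either*

*(a) at most $cn\log n/\theta^2$ adaptive linear measurements, or*

*(b) at most $c\log n/\log\theta$ adaptive rounds of $n$ simultaneous measurements.*

*Then $|\langle z,\hat x\rangle|=O(n^{2/3})$ whp.*

*Proof.* By the first bound in (7), it suffices to show that $u_k\le n^{1/3}$ at the end. We apply Lemma 5 at most $O(n\log n)$ times, so whp all applications hold together.

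(a) Let $p=\lfloor n/(4C\theta^2)\rfloor\ge n^{1/3}$. For $jp<k\le(j+1)p$, the orthogonal complement of $V_{jp}$ in $V_k$ is determined by the first $k-1$ answers. If $u_{k-1}\le n^{1/3}$, then
$$u_k-u_{jp}\le2C\frac{\theta^2p}{n}u_{k-1}\le\frac{u_k}2 .$$
By induction, $u_k\le5\cdot2^{\lceil k/p\rceil}\log n\le n^{1/3}$ for all $k\le(p/4)\log_2n$.

(b) The subspace added in a round has dimension at most $n$ and is determined by the earlier rounds. While $u\le n^{1/3}$, (7) shows that a round multiplies $u$ by at most $1+2C\theta^2$. The claim follows for small $c$. ∎

**Remark.** For $\theta$ between a large constant and $O(\sqrt{\log n})$, the eigenvector bound in Corollary 4 still holds, so Theorem 2(i) applies with constant $\omega$. Reaching correlation $0.99$ with probability $0.99$ thus has measurement complexity $\Theta(n\log n/\theta^2)$, and BDCA attains it. Methods based on products with $Q$, including proximal DCA and its inertial variants, need more measurements by a factor $\Omega(\theta^2/\log\theta)$. DCA with a precomputed eigendecomposition reads the whole matrix and is outside this comparison.

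## 6 Conclusions

On the planted quadratic programs above, BDCA finds global minimizers from a random start. Under Gaussian noise with $\theta$ large but subpolynomial, the ridge variant also needs fewer passes than any method based on matrix-vector products. The sharp thresholds require the ridge term, $\lambda=0$ and a small start. For the negative $\ell_1$ formulation, our proof is limited to Gaussian noise and loses a factor of about $\sqrt{\log n}\log\log n$ in $\theta$. We do not know whether some loss is necessary.

## Appendix A Proof of Theorem 3

First visits to coordinates make $M$ grow geometrically. We show that repeated visits cannot cancel this growth, because the algorithm has learned too little about $z$.

Conjugating by $\operatorname{diag}(x^0)$, we may assume that $x^0=\mathbf 1$ and that $z$ is uniform. Ties have probability zero. Constants may depend on $\lambda$. Let $\gamma=\lambda/2+9$. With a constant $c_1>0$ chosen in Step 1, set
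$$w=\Big\lfloor\frac n{20\theta}\Big\rfloor,\qquad T=w\Big\lceil\frac{\log n}{\log(1+c_1)}\Big\rceil,\qquad \tau=\frac Tn\asymp\frac{\log n}\theta .$$
By assumption, $\tau\log\log n\to0$. *Window* $j$ consists of the steps in $(jw,(j+1)w]$. Let $k_*$ be the first $k$ with $|\eta_k|>2\gamma$, or $T$ if that is smaller. By (2) and Lemma 1, it suffices to prove that $|\eta_{k_*}|>2\gamma$ whp.

**Step 1: first visits.** Before step $k\le T$, let $U$ be the set of visited coordinates and $N$ its complement. All iterates so far equal one on $N$. Hence every $S\in V_{k-1}$ vanishes on $N\times N$, and for $j\in U$ its entry $S_{ij}$ is the same for all $i\in N$. The quantity $(Sx^{k-1})_i$ is thus the same for all $i\in N$, and Cauchy–Schwarz gives
$$|(Sx^{k-1})_i|\le\sqrt{|U|/|N|}\;|S|\le\sqrt{2\tau}\,|S|. \tag{8}$$

Condition on $z$, the indices and the first $k-1$ answers. Then $\Pi_{V_{k-1}}W$ is known, and the rest of $W$ is Gaussian on $V_{k-1}^\perp$ with covariance $1/n$ times the identity. This follows by induction, since each measurement depends only on earlier answers and the indices. Therefore, for $i\in N$,
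$$(Ax^{k-1})_i\sim N(z_i\eta_{k-1}+\mu_k,\ \sigma_k^2),$$
where $\mu_k$ and $\sigma_k$ depend neither on $i$ nor on the indices from step $k$ on.

By (8), $(n-1-2\tau)/n\le\sigma_k^2\le1$. The variable $n|\Pi_{V_T}W|^2$ is dominated by a $\chi^2_T$ variable, so it is at most $2T$ whp. Then (8) gives $|\mu_k|\le2\tau+\theta/n\le1$ for all $k\le T$. For $k\le k_*$ with $|\mu_k|\le1$, a first visit consequently flips its coordinate with conditional probability at least a constant $p_0>0$.

Now condition only on the past and $z$, and average over $i_k$. Let $\Phi$ be the standard normal distribution function, and put $\Phi_\pm=\Phi((-\lambda/2-\mu_k\pm\eta_{k-1})/\sigma_k)$. The conditional mean of $(M_k-M_{k-1})\mathbf 1\{i_k\in N\}$ is
$$\frac{|N|}n(\Phi_+-\Phi_-)-\frac{\sum_{i\in N}z_i}n(\Phi_++\Phi_-).$$
For $k\le k_*$, the first term equals $\alpha_k\eta_{k-1}$ with $c_0\le\alpha_k\le2$, where $c_0>0$ depends only on $\lambda$. We choose $c_1=c_0/50$. The set $N$ is independent of $z$, so whp the second term is $O(\sqrt{\log n/n})$ for all $k$.

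For $k$ in window $j$, let $b_k$ be the sum of $x^l-x^{l-1}$ over the repeated visits $l\in(jw,k]$. By Azuma's inequality, whp, for all $k\le k_*$,
$$M_k=M_{jw}+\frac\theta n\sum_{l=jw+1}^k\alpha_lM_{l-1}+\langle z,b_k\rangle+O(\sqrt{w\log n}). \tag{9}$$

**Step 2: repeated visits.** A *return* is a pair $l'<l\le T$ of consecutive visits to the same coordinate. It *ends* at $l$ and has *length* $l-l'$. It is *short* if its length is below $\ell_0=n/(\theta\log^2n)$, and *long* otherwise. A coordinate is *single* if it is visited exactly once in $[1,T]$. Whp, the following hold.

- **(R1)** At most $2\tau w$ returns end in each window.
- **(R2)** There are at most $n/(\theta^2\sqrt{\log n})$ short returns.
- **(R3)** In each window, the sum of $n/(l-l')$ over the long returns ending there is at most $Cw\log\log n$.
- **(R4)** For every return with $l\le k_*$, at least $c(l-l')$ single coordinates flip strictly between $l'$ and $l$.

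Given the past, a step ends a return with probability at most $\tau$, and ends one of any specified length with probability at most $1/n$. Chernoff's bound gives (R1). The expected number of short returns is at most $\tau\ell_0=O(n/(\theta^2\log n))$, so Markov's inequality gives (R2).

In (R3), each step contributes at most $\theta\log^2n$, with conditional mean at most $\sum_{\ell_0\le\ell\le T}1/\ell=O(\log\log n)$. Since $\theta\le n^{1/4}$, Azuma's inequality gives (R3).

For (R4), fix $l'<l$ and put $\ell=l-l'$. Condition on $i_{l'}=i_l$ and on all indices outside $(l',l)$. Reveal the intermediate indices in order. Each repeats an already revealed index with probability at most $\tau$, and each repetition spoils at most two intermediate steps. So, except with probability $Ce^{-c\ell}$, at least half of these steps visit single coordinates.

Next condition on all indices. By Step 1, each such step flips with conditional probability at least $p_0$, as long as $k\le k_*$ and $|\mu_k|\le1$. Chernoff's bound again leaves a failure probability of at most $Ce^{-c\ell}$. Since $\mathbb P(i_{l'}=i_l)=1/n$, the total is at most $(T/n)\sum_{\ell\ge1}Ce^{-c\ell}=O(\tau)=o(1)$.

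**Step 3: bounding the information.** For a return $(l',l)$ at coordinate $i$, let $d$ be $x^{l-1}-x^{l'-1}$ with its $i$th entry set to zero. The first $k$ measurements span the same functionals as the following two families:

- $S\mapsto(Sx^{l-1})_{i_l}$, for first visits $l\le k$;
- $S\mapsto(Sd)_i$, for returns ending by time $k$.

If $S\in\mathbb S$ agrees with $Z$ on all of them, then $|\Pi_{V_k}Z|=|\Pi_{V_k}S|\le|S|$. For $k\le k_*$ we construct such a matrix as $S=S'+S''$.

For each return at $i$ ending by time $k$, let $J$ be the set of single coordinates that flip inside it. For $j\in J$, set
$$S'_{ij}=S'_{ji}=-\frac{(Zd)_i}{2|J|},$$
and set all remaining entries to zero. A single coordinate is visited inside at most one return at $i$, and has no returns of its own. So $S'$ is well defined. Moreover, $d_j=-2$ on $J$, and $d_j=0$ on the sets belonging to the other returns at $i$. Thus $S'$ matches every return functional. By (R4),
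$$|S'|^2\le C\sum_{\text{returns}}\frac{(Zd)_i^2}{l-l'} .$$

Let $N_T$ be the set of coordinates never visited in $[1,T]$, so that $|N_T|\ge n/2$. For each first visit $l\le k$, with $i=i_l$, and each $j\in N_T$, set
$$S''_{ij}=S''_{ji}=\frac{((Z-S')x^{l-1})_i}{|N_T|}.$$
Set all other entries of $S''$ to zero. On $N_T$, the iterates equal one and every $d$ vanishes. Hence $S'+S''$ matches both families. Cauchy–Schwarz on the rows of $S'$ gives
$$|S''|^2\le\frac4n\sum_{l\le k}(Zx^{l-1})_{i_l}^2+8|S'|^2 .$$
Substituting the definition of $Z$, we conclude that
$$u_k\le5\log n+C\frac{\theta^2}{n^2}\Bigg[\sum_{l\le k}(|M_{l-1}|+1)^2+\sum_{\text{returns},\ l\le k}\frac{n\langle z,d\rangle^2}{l-l'}\Bigg]. \tag{10}$$

Regard the index sequence as internal randomness. Whp, the first bound in (7) holds for all the vectors $d$ and $b_k$ at once. Since $\|d\|^2\le4(l-l')$, (R2) shows that the short returns contribute at most $Cu_k/\sqrt{\log n}\le u_k/2$ to (10). We may therefore drop them, at the cost of doubling the right-hand side.

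**Step 4: geometric growth.** By the central limit theorem, $M_0^2\ge n\sqrt{\log n/\theta}$ whp. In particular, $w\log n=o(M_0^2)$. Choose the sign of $z$ so that $M_0>0$. We prove by induction on $k\le k_*$ that, if $k$ lies in window $j$, then
$$\tfrac12M_{jw}\le M_k\le2M_{jw},\qquad\text{and}\qquad M_k\ge(1+c_1)M_{jw}\ \text{ if }k=(j+1)w. \tag{11}$$

Assume (11) at all earlier times, and put $G=M_{jw}\ge M_0$. If $l\le k$ lies in window $j'$, then $M_0,\dots,M_{l-1}$ are positive and at most $2G(1+c_1)^{j'-j}$. A return ending at $l$ thus has $|\langle z,d\rangle|\le5G(1+c_1)^{j'-j}$. Summing over windows in (10) and using (R3), we get
$$u_k\le10\log n+C\frac{\theta^2}{n^2}\,wG^2\log\log n .$$

Each entry of $b_k$ telescopes to a difference of two signs. By (R1), $\|b_k\|^2\le8\tau w$. Lemma 5 and $\theta w/n\le1/20$ now give
$$\langle z,b_k\rangle^2\le C\tau w\log n+C\tau G^2\log\log n=o(G^2),$$
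uniformly in $k$.

Both error terms in (9) are therefore $o(G)$. The drift term lies between $0$ and $G/5$, and it is at least $c_0G/41$ when $k=(j+1)w$. This proves (11).

If $|\eta_k|\le2\gamma$ for all $k\le T$, then (11) gives $M_T\ge nM_0>n$, which is impossible. Hence $|\eta_{k_*}|>2\gamma$ whp, with $k_*\le T=o(n)$. The indices drawn after this stopping time are independent of $A$ and of the past, so Lemma 1 completes the proof. ∎
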